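\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}

\title{Following One Arm: A Short Proof of a Corrected Regret Bound for Mixed Input Population Based Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PB2-Mult tunes categorical and continuous hyperparameters within one training run, by letting a multiple-play bandit choose among Gaussian process models. Parker-Holder, Nguyen, Desai and Roberts bound its regret by a categorical term plus a continuous term. However, their explicit bound cannot be proved as printed: we give instances on which every algorithm violates it. In this paper we prove a corrected bound by a short argument that follows the weight of a single category. After two parameters are retuned, the bound keeps the original constants and gains one factor on the continuous term, which is taken over the full horizon. With $C$ categories, $B$ agents and a fixed best category, the factor is $\sqrt{C/B}$, and the exponent of $C$ cannot be lowered.
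\end{abstract}

\section{Introduction}

Population Based Training \cite{pbt} adapts the hyperparameters of several agents while they learn. Population Based Bandits (PB2, \cite{pb2}) chooses continuous hyperparameters with a time-varying Gaussian process (GP). PB2-Mult \cite{src} adds a categorical choice: a bandit algorithm, TV.EXP3.M, picks $B$ of $C$ categories, and a separate GP for each category then picks the continuous values.

The main theorem of \cite{src} says that the regrets of these two layers add. Its proof has a long calculation with sums of weights, second moments and sets of capped arms, and then imports the regret theorem of PB2. But a GP learns only when its category is played, while regret accrues in every round. The proof does not account for the other rounds, and the explicit bound is false. \emph{We therefore do not prove the theorem as printed.} We prove the version in Table~\ref{tab}, and list every departure in Section~\ref{sec:disc}.

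\begin{table}[h]
\centering
\caption{\small The printed and corrected bounds. $U$ and $G$ are defined in Section~\ref{sec:orig}. The best category has $V$ constant segments and is played $T_*$ times, and $K=\min\{C,V\}$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
 & \textbf{Categorical term} & \textbf{Continuous term} & \textbf{Status}\\
\midrule
Printed \cite{src} & $(1+e+V)U$ & $G(T_*)+2$ & false (Proposition~\ref{prop:false})\\
This work & $(1+e+V)U$ & $\sqrt{KC/B}\,G(T)+2$ & proved (Theorem~\ref{thm:main})\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are of two kinds.

\textbf{Technical}: We analyze TV.EXP3.M with one inequality for the weight of one arm. No second moments, sets of comparators or batch GP analysis are needed. The inequality has a spare term proportional to $1/p$, where $p$ is the probability of playing that arm. This term pays for the rounds in which the best category is idle.

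\textbf{Corrective}: We show that the printed bound fails for every algorithm. We also show that the printed exploration rate does not give the stated bound for TV.EXP3.M.

\section{Related Work}

TV.EXP3.M combines EXP3.M \cite{uchiya} with the weight sharing of EXP3.S \cite{auer}, which goes back to \cite{hw}. Telescoping a logarithmic weight over segments comes from these papers. Vural et al.\ \cite{vural} bound switching regret for the \emph{sum} of the rewards in a batch, whereas here the \emph{best} member counts. Our rational bound on the exponential is similar in spirit to the analysis of implicit exploration \cite{neu}.

EXP3 was paired with a GP in CoCaBO \cite{cocabo}. For Thompson sampling with one static GP per category, the bound of \cite{banditbo} already has a factor $\sqrt C$. Agarwal et al.\ \cite{corral} explain how a bandit can starve the learners beneath it, and cancel the damage with a negative regret term. Later work produces such a term by adding a bias to the loss estimates \cite{foster,luo}. We borrow this cancellation. Our observation is that the weight sharing in TV.EXP3.M already supplies the term.

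Our two GP lemmas follow Srinivas et al.\ \cite{srinivas} and the blocking argument of Bogunovic et al.\ \cite{bog}, and we prove both. Mandl and Kekkonen \cite{mk} sharpen the drift term of \cite{bog} and charge confidence failures round by round, as we do. We know of no other proof or correction of the PB2-Mult theorem.

\section{Population Based Bandits with Mixed Inputs}

\subsection{Model and Regret}\label{sec:model}

There are $C\ge2$ categories, $B\le C$ agents and $T\ge3$ rounds. The set $\D\subset[0,r]^d$ is compact and convex. Independently for each category $c$, the reward function starts at $f_1(c,\cdot)\sim GP(0,k)$ and evolves by
\[
f_{t+1}(c,\cdot)=\sqrt{1-\omega}\,f_t(c,\cdot)+\sqrt\omega\,h_{t+1}(c,\cdot),
\]
where the $h_t(c,\cdot)$ are fresh draws from $GP(0,k)$. We assume that $k(x,x)\le1$ and that $f\sim GP(0,k)$ is almost surely $C^1$, with
\[
\Pr\Big(\sup_x|\partial f/\partial x^{(i)}|\ge\ell\Big)\le ae^{-(\ell/b)^2}\qquad(\ell\ge0,\ i\le d).
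\]
This forces $a\ge1$, and we take $b$ large enough that $rb\ge1$. Playing $(c,x)$ reveals $y=f_t(c,x)+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$. The learner knows $k$, $\omega$ and $\sigma$.

The analysis in \cite{src} treats rewards as both Gaussian and confined to $[0,1]$. To make this consistent, we pass $\frac12+y$, clipped to $[0,1]$, to the bandit, and use units in which clipping is negligible:
\begin{equation}\label{eq:units}
\sigma\le1,\qquad \E\Big(\max_{c,x}|f_t(c,x)|+|\epsilon|-\tfrac12\Big)_+\le\frac1{20T}.
\end{equation}
The derivative bound makes $\max_x|f|$ sub-Gaussian. So any instance satisfies \eqref{eq:units} once its rewards are divided by $O(\sqrt{\ln(CT)})$.

In round $t$ the learner plays a set $S_t$ of $B$ categories, with a point $x_t^c$ for each. Let $f_t^*=\max_{c,x}f_t(c,x)$, attained in category $c_t^*$. As in \cite{pb2}, regret is measured at the best agent of each round:
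\[
R_{TB}=\sum_{t=1}^T\Big(f_t^*-\max_{c\in S_t}f_t(c,x_t^c)\Big).
\]
Let $V\ge1$ bound the expected number of constant segments of $c_1^*,\dots,c_T^*$. This holds in particular if the reward functions are constant on each of $V$ segments, as in \cite{src}.

\subsection{The Printed Bound}\label{sec:orig}

Let $\gamma_N$ be the maximum of $\frac12\ln\det(I+\sigma^{-2}[k(x_i,x_j)])$ over $x_1,\dots,x_N\in\D$. For $\delta\in(0,1)$, the confidence parameter of \cite{src} is
\[
\beta_t=2\ln(n_t^d/\delta_t),\qquad\text{where }\ \delta_t=\frac{2\delta}{\pi^2t^2},\quad n_t=rdbt^2\sqrt{\ln(da/\delta_t)}.
\]
Put $C_1=32/\ln(1+\sigma^2)$, reading the $\sigma_f$ of \cite{src} as $\sigma$. Put $L=\ln(CT/B)$ and
\[
U=\sqrt{(e-1)\frac{CT}{B}L},\qquad
G(n)=\min_{1\le\tilde N\le n}\sqrt{C_1n\beta_n\Big(\frac{n}{\tilde NB}+1\Big)\big(\gamma_{\tilde NB}+[\tilde NB]^3\omega\big)}.
\]
Let $T_*$ count the rounds with $c_t^*\in S_t$. Theorem 2 of \cite{src}, in the explicit form of its appendix, asserts that
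\begin{equation}\label{eq:printed}
\E[R_{TB}]\le(1+e+V)U+G(T_*)+2
\end{equation}
at confidence level $1-\delta$. It uses $\alpha=1/T$ and $\gamma=\min\{1,\sqrt{C\ln(C/B)/((e-1)BT)}\}$ in the algorithm below, which we call the \emph{printed tuning}. Our expectations are over all randomness, so our bounds need no confidence qualifier.

\section{Regret of Categorical and Continuous Selection}

\subsection{TV.EXP3.M with Rescaled Weights}

The algorithm has an exploration rate $\gamma\in(0,1)$ and a sharing rate $\alpha>0$. Write
\[
\eta=\frac{B\gamma}{C},\qquad Z=\frac{B(1-\gamma)}{1-\eta},\qquad \tau=\frac{e\alpha}{\eta},\qquad \lambda=\frac{\tau B}{2C}.
\]
Starting from $z_1(c)=Z/C$, round $t$ has three steps.
\begin{enumerate}
\item Draw $B$ distinct arms $S_t$ by dependent rounding \cite{gandhi}, with marginals $p_t(c)=\eta+(1-\eta)z_t(c)$.
\item Observe $g_t(c)\in[0,1]$ for $c\in S_t$. With $\hat g_t(c)=g_t(c)\one\{c\in S_t\}/p_t(c)$, set
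\[
w_t(c)=z_t(c)\exp\big(\eta\hat g_t(c)\one\{z_t(c)<1\}\big)+e\alpha Z/C.
\]
\item Set $z_{t+1}(c)=\min\{1,w_t(c)/\nu_t\}$, with $\nu_t$ chosen so that $\sum_cz_{t+1}(c)=Z$.
\end{enumerate}
This is Algorithm 5 of \cite{src}, with the capped weights rescaled so that the cap is $1$. The symbol $\eta$ there is our $1/Z$.

The order of rounding is left open in \cite{src}, and we take a fixed linear order. The indicators $\one\{c\in S_t\}$ are then \emph{negatively associated} \cite{djr,kcr}: nondecreasing functions of disjoint groups of them have nonpositive covariance.

Let the $\sigma$-field $\F_t$ describe everything that is fixed before $S_t$ is drawn. We allow any $\F_t$-measurable means $m_t\in[0,1]^C$ with $\E[g_t(c)\mid\F_t,S_t]=m_t(c)$ for $c\in S_t$.

\begin{theorem}\label{thm:bandit}
Let $\gamma\le\frac15$ and $\tau\le\frac14$. Let $j_t$ be $\F_t$-measurable arms that form at most $V$ constant segments in expectation. Then
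\[
\E\sum_{t=1}^T\Big(m_t(j_t)-\max_{c\in S_t}m_t(c)+\frac{\lambda}{p_t(j_t)}\Big)\le A:=\frac V\eta\ln\frac{C}{\alpha B}+4\gamma T+\frac32\tau T.
\]
\end{theorem}

For a number $H\ge0$, we will use the tuning
\begin{equation}\label{eq:tune}
\gamma=\min\Big\{\frac15,\sqrt{\frac{C\ln(CT/B)}{(e-1)BT}}\Big\},\qquad \alpha=\frac1T\Big(1+\frac{\eta H}{4e}\Big).
\end{equation}
With $H=0$, Theorem~\ref{thm:bandit} and Lemma~\ref{lem:tune} bound the regret of TV.EXP3.M by $(1+e+V)U$. This is the bound in Theorem 1 of \cite{src}.

\subsection{Main Result}

In PB2-Mult, each category proposes
\[
x_t^c\in\arg\max_{x\in\D}\ \mu_t(c,x)+\sqrt{\beta_t}\,\sigma_t(c,x),
\]
where $\mu_t(c,x)$ and $\sigma_t^2(c,x)$ are the posterior mean and variance of $f_t(c,x)$ given that category's earlier data. The proposals of the categories in $S_t$ are played. These categories are distinct, so no GP has a pending point, and the batch rule of \cite{src} reduces to the rule above.

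\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $K=\min\{C,V\}$ and $H=\sqrt{KC/B}\,G(T)$. If $\gamma\le\frac15$ and $\tau\le\frac14$, then PB2-Mult satisfies
\begin{equation}\label{eq:general}
\E[R_{TB}]\le A+\frac{H^2}{8\tau T}+\frac74+C\delta.
\end{equation}
With the tuning \eqref{eq:tune} and $\delta\le1/(4C)$, it satisfies
\begin{equation}\label{eq:main}
\E[R_{TB}]\le(1+e+V)U+\sqrt{KC/B}\;G(T)+2.
\end{equation}
\end{theorem}

For fixed $C$, the bound \eqref{eq:main} is $O(VU+G(T))$. This is the order of \eqref{eq:printed}, with $T$ in place of $T_*$.

The printed tuning is covered too. For fixed $B<C$ it has $\gamma,\tau=\Theta(T^{-1/2})$, so \eqref{eq:general} gives
\[
\E[R_{TB}]=O\big(V\sqrt T\ln T+G(T)^2/\sqrt T\big).
\]
Hence the printed tuning attains the advertised rate, up to logarithms, whenever $G(T)=\tilde O(\sqrt T)$. An example is the squared exponential kernel with $\omega=O(T^{-3})$, since its $\gamma_N$ is polylogarithmic \cite{srinivas}. All proofs are in Appendix~\ref{app}.

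\section{Counterexamples}

\subsection{Two Synthetic Problems}

The first problem has many categories, each with a static function that is costly to learn.

\begin{proposition}\label{prop:false}
Fix $B$, $\delta$ and $\kappa\in(1,2)$. For large $n$ there are instances of the model with $C=n$, $T=\lfloor n^\kappa\rfloor$, $\omega=0$ and $V=1$ on which
\[
U+\max_{T'\le T}G(T')=O\big(\sqrt{nT}\ln^{3/2}n\big),
\]
while every algorithm has $R_{TB}=\Omega(T)$, in expectation and with probability tending to one.
\end{proposition}

So \eqref{eq:printed} is false. Taking $\kappa$ near $2$ shows that it stays false if its right side is multiplied by $C^\theta$, for any $\theta<\frac12$. The second problem involves only the bandit.

\begin{proposition}\label{prop:gamma}
Let $B=1$ and $C=2$. With the printed tuning, TV.EXP3.M has expected regret $\Omega(\sqrt T\ln T)$ on a reward sequence with one change point.
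\end{proposition}

Theorem 1 of \cite{src} claims $O(\sqrt{T\ln T})$ here. The last inequality of its proof replaces $L/\sqrt{\ln(C/B)}$ by the smaller number $\sqrt L$.

\subsection{Discussion}\label{sec:disc}

Besides the conventions on clipping, rounding order and expectation stated above, \eqref{eq:main} differs from \eqref{eq:printed} in three ways.

\textbf{The extra factor.} Proposition~\ref{prop:false} shows that its exponent in $C$ is optimal when $K=1$. We have not shown that $K$ is needed.

\textbf{The horizon.} We use $G(T)$ in place of $G(T_*)$, because a category drifts and causes regret while it is idle.

\textbf{The parameters.} We retune $\gamma$ and $\alpha$, and take $\delta\le1/(4C)$. Proposition~\ref{prop:gamma} shows that the categorical bound needs retuning. Our $\alpha$ depends on $H$, but any known upper bound may replace $H$ in both the tuning and the result.

\section{Conclusion and Future Work}

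The regrets of the two layers of PB2-Mult do not simply add. They do add once the continuous term is multiplied by $\sqrt{KC/B}$, and the proof needs only the weight of the best category. Can $K$ be removed? Can $\alpha$ be chosen without a bound on the information gain? It would also be useful to treat PB2-Mix \cite{src}, where the categories share one GP.

\appendix
\section{Proofs of the Theoretical Results}\label{app}

\subsection{Derivations for TV.EXP3.M}

The weights respond to the average reward of a batch, while regret involves its best member. We first compare the two.

\begin{lemma}\label{lem:round}
Let $B\ge2$ and $m\in[0,1]^C$. Let $S$ be drawn by dependent rounding, with $p=\Pr(j\in S)>0$. Put
\[
\Delta=m(j)-\E\max_{c\in S}m(c),\qquad \bar\Delta=m(j)-\frac1B\,\E\sum_{c\in S}m(c).
\]
Then $\Delta\le\phi\bar\Delta$ for every $\phi\in[1-p^2,1]$.
\end{lemma}

\begin{proof}
The claim is linear in $\phi$ and clear for $\phi=1$. Since $\phi_0:=\frac{1-p}{1-p/B}\le\frac{1-p}{1-p/2}\le1-p^2$, it suffices to prove it for $\phi_0$. If $p=1$, then $\Delta\le0=\phi_0\bar\Delta$. Otherwise let $M$ be the mean of $\max_{c\in S\setminus\{j\}}m(c)$ given $j\notin S$. By negative association, its mean given $j\in S$ is at most $M$. Hence
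\[
\E\max_{c\in S}m(c)\ge p\,m(j)+(1-p)M,\qquad \E\sum_{c\in S}m(c)\le p\,m(j)+(B-p)M.
\]
So $\Delta\le(1-p)(m(j)-M)$ and $\bar\Delta\ge(1-p/B)(m(j)-M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Fix a round and drop the index $t$. Let $\bar g=\frac1B\sum_{c\in S}g(c)$ and $s=e\alpha Z/C=\eta\tau Z/C$. The hypotheses give $\eta\le\gamma\le\frac15$, $\frac1{1-\gamma}+\tau\le\frac32$ and $\frac45B\le Z\le C$.

\emph{Step 1: the normalizer.} For $c\in S$, apply $e^x-1\le x/(1-x)$ with $x=\eta\hat g(c)<1$:
\[
z(c)\big(e^{\eta\hat g(c)}-1\big)\le\frac{z(c)\,\eta g(c)}{p(c)-\eta}=\frac{\eta g(c)}{1-\eta}.
\]
Summing, and using $Z\le\sum_cw(c)/\nu$, we get
\[
\nu\le\frac1Z\sum_cw(c)\le\Lambda:=1+\eta\Big(\frac{\bar g}{1-\gamma}+\tau\Big)\le1+\tfrac32\eta\le1.3.
\]
Now fix one arm and write $z,p,w,\hat g$ for its values, $z^+$ for its next weight, and $u=w/\Lambda$. The two displays give
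\[
z^+\ge\min\{1,u\},\qquad z\le w\le z+\tfrac32\eta\le\tfrac32p,\qquad |u-z|\le\tfrac32\eta,\qquad z/u\le1.3.
\]
Both $u\ge s/1.3$ and the initial weight $Z/C$ exceed $\alpha B/C$. So all weights stay in $[\alpha B/C,1]$.

\emph{Step 2: the potential.} With $\chi=\one\{B\ge2\}$, put
\[
\Psi(x)=\tfrac12\chi x^2-\ln x,\qquad \phi=1-\chi z^2.
\]
The cap cannot increase $\Psi$, in the sense that $\Psi(z^+)\le\Psi(u)$. For $B\ge2$ this holds because $\Psi$ decreases to its global minimum at $1$. For $B=1$ we have $Z<1$, so no weight reaches the cap and $z^+\ge u$. Therefore
\[
\Psi(z^+)-\Psi(z)\le\Psi(u)-\Psi(z)=-\phi\ln\frac uz+\chi\int_z^u(x-z)\Big(1+\frac zx\Big)dx.
\]
The integral is at most $1.15(u-z)^2\le\frac{11}4\eta\gamma$. If $z=1$, then $\phi=0$. If $z<1$, then $w-s=ze^{\eta\hat g}$ and $s/w\ge\eta\lambda/p$, so
\[
\ln\frac uz=\eta\hat g-\ln\Big(1-\frac sw\Big)-\ln\Lambda\ge\eta\Big(\hat g+\frac\lambda p-\bar g-\frac54\gamma-\tau\Big).
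\]
Moreover $\phi/p\ge1/p-1$, since $z^2\le p$, and $\lambda\le\tau/2$. In both cases we obtain the pathwise inequality
\begin{equation}\label{eq:step}
\phi\,(\hat g-\bar g)+\frac\lambda p\le\frac{\Psi(z)-\Psi(z^+)}{\eta}+4\gamma+\frac32\tau.
\end{equation}

\emph{Step 3: summation.} Apply \eqref{eq:step} to the arm $j_t$. Given $\F_t$, the mean of $\phi(\hat g-\bar g)$ is at least the mean of $m_t(j_t)-\max_{c\in S_t}m_t(c)$. For $B\ge2$ this is Lemma~\ref{lem:round}, since $z\le p$, and for $B=1$ it is an equality. On each constant segment of $(j_t)$, the differences of $\Psi$ telescope to at most $\Psi(\alpha B/C)-\Psi(1)\le\ln(C/(\alpha B))$. Sum over $t$ and take expectations.
\end{proof}

\begin{lemma}\label{lem:tune}
If $(1+e+V)U+H<T$, then the tuning \eqref{eq:tune} has $H/4\le\tau T\le T/4$ and $A\le(1+e+V)U+\frac38H$.
\end{lemma}

\begin{proof}
From $T>(2+e)U$ and $U^2\ge(e-1)TL$ we get $T>38L$. As $L\ge1$, this gives $L\ge\ln38>3.6$. The square root in \eqref{eq:tune} equals $U/((e-1)T)<\frac15$. Thus $\gamma T=U/(e-1)$, $L/\eta=U$ and
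\[
\tau T=eU/L+H/4\le0.76\,U+H/4\le T/4.
\]
Since $\alpha\ge1/T$, it follows that $A\le(V+2.33+1.14)U+\frac38H$.
\end{proof}

When the hypothesis of Lemma~\ref{lem:tune} fails, the trivial bound $T$ on the regret for rewards in $[0,1]$ is enough.

\subsection{Derivations for PB2-Mult}

Write $v_t(c)=\sigma_t^2(c,x_t^c)$. In the next two proofs the category $c$ is fixed and omitted.

\begin{lemma}\label{lem:ucb}
For each $c$ and $t$, with probability at least $1-3\delta_t$,
\[
\max_xf_t(c,x)-f_t(c,x_t^c)\le2\sqrt{\beta_tv_t(c)}+t^{-2}.
\]
\end{lemma}

\begin{proof}
Cut $[0,r]^d$ into $\lfloor n_t\rfloor^d$ equal cubes and project their centers onto $\D$. Every point of $\D$ is within $\sqrt d\,r/n_t$ of this net. Except with probability $\delta_t$, we have $\|\nabla f_t\|\le b\sqrt{d\ln(da/\delta_t)}$ on $\D$. Some net point $x'$ then has $f_t(x')\ge\max f_t-t^{-2}$.

All choices depend only on past observations and independent randomness, and the categories are independent. So, given the observed history, $f_t(x)\sim\mathcal N(\mu_t(x),\sigma_t^2(x))$. Thus $|f_t-\mu_t|\le\sqrt{\beta_t}\sigma_t$ on the net and at $x_t$, except with probability $(n_t^d+1)e^{-\beta_t/2}\le2\delta_t$. On this event,
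\[
f_t(x')\le\mu_t(x')+\sqrt{\beta_t}\sigma_t(x')\le\mu_t(x_t)+\sqrt{\beta_tv_t}\le f_t(x_t)+2\sqrt{\beta_tv_t}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:var}
For each $c$, on every run, $\sum_{t:\,c\in S_t}v_t(c)\le G(T)^2/(16T\beta_T)$.
\end{lemma}

\begin{proof}
The variances depend only on the times and points of play, so treat these as fixed. Cut time into at most $T/N+1$ blocks of at most $N$ rounds. Discarding the data of earlier blocks only increases the variances. Let $\Sigma$ be the covariance matrix of the values $f_t(x_t)$ played in one block. Concavity of $v\mapsto\ln(1+\sigma^{-2}v)$ on $[0,1]$ and successive Schur complements give
\[
\ln(1+\sigma^{-2})\sum_tv_t\le\sum_t\ln(1+\sigma^{-2}v_t)\le\ln\det(I+\sigma^{-2}\Sigma),
\]
where the sums run over the plays in the block.

If the block starts at $t_0$, then $f_t$ is $(1-\omega)^{(t-t_0)/2}f_{t_0}$ plus an independent process of variance at most $N\omega$. So $\Sigma=P\Sigma_0P+E$, where $\Sigma_0=[k(x_t,x_{t'})]$, $P$ is diagonal with entries in $[0,1]$, and $E\succeq0$ has trace at most $N^2\omega$. By concavity of $\ln\det$, and then $P^2\preceq I$,
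\[
\ln\det(I+\sigma^{-2}\Sigma)\le\ln\det\big(I+\sigma^{-2}\Sigma_0^{1/2}P^2\Sigma_0^{1/2}\big)+\sigma^{-2}\operatorname{tr}E\le2\gamma_N+\sigma^{-2}N^2\omega.
\]
As $\sigma\le1$, both $\ln(1+\sigma^{-2})$ and $2\sigma^2\ln(1+\sigma^{-2})$ are at least $\ln(1+\sigma^2)$. Each block therefore contributes at most $\frac{C_1}{16}(\gamma_N+N^2\omega)$. Take $N=\tilde NB$ and use $N^2\le N^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\psi(u)$ be the mean of $\frac12+u+\epsilon$ clipped to $[0,1]$. This function is nondecreasing and $1$-Lipschitz. Let $\F_t$ be generated by all the reward functions and the history before round $t$. Then Theorem~\ref{thm:bandit} applies with $m_t(c)=\psi(f_t(c,x_t^c))$ and $j_t=c_t^*$. Since $|\psi(u)-u-\frac12|\le\E(|u|+|\epsilon|-\frac12)_+$, condition \eqref{eq:units} gives
\begin{equation}\label{eq:clip}
\E[R_{TB}]\le\E\sum_t\Big(\psi(f_t^*)-\max_{c\in S_t}m_t(c)\Big)+\frac1{10}.
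\end{equation}
Except with probability $3C\delta_t$, Lemma~\ref{lem:ucb} holds in round $t$ for all categories. The AM--GM inequality then gives
\[
\psi(f_t^*)-m_t(j_t)\le2\sqrt{\beta_Tv_t(j_t)}+t^{-2}\le\frac{\lambda}{p_t(j_t)}+\frac{\beta_T}{\lambda}\,p_t(j_t)v_t(j_t)+t^{-2}.
\]
On the exceptional event the left side is at most $1$, and $\sum_t3C\delta_t\le C\delta$. The term $\lambda/p_t(j_t)$ is the spare term of Theorem~\ref{thm:bandit}. As $\frac{\pi^2}6+\frac1{10}<\frac74$, we find
\[
\E[R_{TB}]\le A+\frac{\beta_T}{\lambda}\,\E\sum_tp_t(j_t)v_t(j_t)+\frac74+C\delta.
\]
Conditioning on $\F_t$, we may replace $p_t(j_t)$ by $\one\{j_t\in S_t\}$. The expected number of distinct values of $j_t$ is at most $K$. By Lemma~\ref{lem:var}, the second term is at most $KG(T)^2/(16\lambda T)=H^2/(8\tau T)$. This proves \eqref{eq:general}.

If $(1+e+V)U+H\ge T$, then \eqref{eq:main} follows from \eqref{eq:clip}. Otherwise Lemma~\ref{lem:tune} applies, and \eqref{eq:general} gives $\E[R_{TB}]\le(1+e+V)U+\frac38H+\frac12H+2$.
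\end{proof}

\subsection{Derivations for the Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take $\D=[0,n]$ and $\sigma=1/(20\sqrt{\ln n})$. With $n^2$ independent standard normals $\xi_{c,i}$, set
\[
f_t(c,x)=\sigma\,\xi_{c,i}\sin^2(\pi x)\qquad\text{for }x\in[i-1,i].
\]
These are independent, static, $C^1$ Gaussian processes, and the derivative bound holds with $a=n$ and $b=5$. The expectation in \eqref{eq:units} is at most $(n^2+1)\,\E(\sigma|\xi_{1,1}|-\frac14)_+\le(n^2+1)n^{-12}$, so \eqref{eq:units} holds. The kernel has rank $n$ and variance at most $\sigma^2$, which gives $\gamma_N\le\frac n2\ln(1+N)$. Also $C_1$ and $\beta_T$ are $O(\ln n)$. Choosing $\tilde N=T'$ in $G(T')$ proves the first claim.

Any algorithm visits at most $BT$ cells $(c,i)$. Their coefficients, listed in order of first visit, are independent standard normals. With probability tending to one, all of them are at most $\sqrt{2\ln(BT)}$, while the largest of the $n^2$ coefficients is $(2-o(1))\sqrt{\ln n}$. Every round then has regret at least $(2-\sqrt{2\kappa}-o(1))/20$. Regret is nonnegative, so the lower bound also holds in expectation.
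\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
Let the rewards be $(1,0)$ for the first $\lfloor T/2\rfloor$ rounds and $(0,1)$ afterwards. Here $\eta=\Theta(T^{-1/2})$ and no weight is capped. So $q_t=z_t(2)/Z$ obeys
\[
q_{t+1}=\frac{q_te^{\eta\hat g_t(2)}+e/(2T)}{q_te^{\eta\hat g_t(2)}+(1-q_t)e^{\eta\hat g_t(1)}+e/T}.
\]
In the first half, $q_t\le\frac12$. Arm 1 is drawn with probability at least $\frac12$, and the denominator is then at least $1+\eta/2$. Hence $\E q_{t+1}\le(1-\eta/6)\E q_t+2/T$, and $\E q_t=O(T^{-1/2})$ at the change point.

In the second half, $e^x\le1+2x$ on $[0,1]$ gives $\E q_{t+1}\le(1+2\eta)\E q_t+2/T$. So $\E q_t=O(T^{-1/4})$ for the next $\lfloor(\ln T)/(8\eta)\rfloor$ rounds. Since $p_t(2)\le q_t+\eta$, each of these rounds has expected regret $1-o(1)$.
\end{proof}

\end{document}
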